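# MULTIPLICATIVE CENSORING: A LIMIT TO SPECTRAL CUTOFF ESTIMATION OF THE WAITING TIME DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The series estimators of Andersen and Hansen rest on a singular value decomposition that depends on a free choice of two dominating measures. We ask how much can be gained from this choice. The target is the unnormalized waiting time density of the underlying renewal process, the loss is integrated square error, and the class is a Sobolev ball of order $s$ on $(0,1)$. For $s>2$, no fixed pair of measures gives the spectral cutoff a maximum risk $o(n^{-s/(s+2)})$. The cutoff may depend on the true density, though not on the sample. The measures need only be equivalent to Lebesgue measure, make the operator compact, and admit the class in its domain. The same holds for $s>4/3$ if the measure on the observation space does not vanish faster than a power at the origin. A Jacobi expansion attains the rate $n^{-s/(s+2)}$. The faster minimax rate $n^{-2s/(2s+3)}$ is attained when the measures may vary with $n$.

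**Key words.** Multiplicative censoring; renewal process; singular value decomposition; dominating measure; lower bound; exponential sums

**AMS subject classifications.** Primary, 62G07; Secondary, 62C20, 34L10, 41A17

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with density $f$ on $(0,1)$. Suppose that we see only the products $Y_i=U_iX_i$, where the $U_i$ are independent uniform variables on $(0,1)$, independent of the $X_i$. This is the multiplicative censoring model of Vardi [19]. With $h(x)=f(x)/x$, the observations have density

$$
g(y)=Kh(y)=\int_y^1h(x)\,dx. \tag{1.1}
$$

In the application that motivates Andersen and Hansen [1], the $Y_i$ are forward recurrence times of stationary renewal processes. The quantity of interest is then the waiting time density $h/\int h$, and we take $h$ as our target.

The method of [1] is to choose dominating measures $\mu$ for $f$ and $\nu$ for $g$, compute the singular value decomposition (SVD) of the operator, and truncate the resulting series. Two choices are worked out, leading to Bessel functions and to sine functions. Each gives a mean integrated square error (MISE) of order $n^{-2\alpha/(2\alpha+3)}$ on an ellipsoid of order $\alpha>1$ defined by its own singular functions. These ellipsoids carry boundary conditions. For instance, the sine ellipsoid forces $h(0)=0$, which excludes uniform and truncated exponential waiting times.

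It is natural to hope that better measures would give the same rate for all smooth $h$. We therefore fix the loss $\int(\hat h-h)^2dx$ and an ordinary Sobolev ball of order $s>1$, and optimize over all admissible pairs $(\mu,\nu)$, as defined in Section 2. Their densities may be discontinuous, unbounded or wildly oscillating. For cutoffs chosen independently of the sample we prove the following.

* No fixed pair has maximum risk $o(n^{-s/(s+2)})$ when $s>2$. If $\nu((0,y))$ is bounded below by a power of $y$, this holds for $s>4/3$, and the pair misses the minimax rate for every $s>1$ (Proposition 4.2 and Corollary 4.1).
* The pair $d\mu=dx/x$, $d\nu=dy/(1-y)$ attains $n^{-s/(s+2)}$ (Proposition 3.2).
* An explicit pair depending on $n$ attains the minimax rate $n^{-2s/(2s+3)}$ (Proposition 5.1).

Much has been done on the model since [1]. Kernel estimators and pointwise lower bounds are given in [5], and Laguerre series are studied in [2]. Belomestny and Goldenshluger [3] found that pointwise minimax rates change at the origin. Brenner Miguel, Comte and Johannes [4] proved that a cutoff of the Mellin transform is minimax on Mellin–Sobolev classes. As in Johnstone and Silverman [13], and in the recent paper [20], such optimality results measure smoothness in the coordinates that the estimator uses.

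Limitations of particular expansions are also known. Donoho [9] showed that SVD methods do poorly on spatially inhomogeneous classes, where all linear methods do poorly. On our classes a linear method is optimal. Closer to the present paper, Rice and Rosenblatt [16] showed how hidden boundary conditions slow down smoothing splines. In numerical analysis it is well known that Jacobi expansions avoid such conditions, at the price of an ill-conditioned derivative [12]. Kosloff and Tal-Ezer [14] reduce that price by a change of variable depending on the degree, and Section 5 borrows their idea. Our main result says that, for smooth targets, no fixed choice of measures escapes both defects. We know of no earlier lower bound that covers all dominating measures.

Section 2 sets up the problem, and Section 3 treats the sine and Jacobi expansions. The lower bound is proved in Section 4. Section 5 lets the measures depend on $n$, and Section 6 lists what is left open. Each result is stated at the end of its derivation.

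**2. General theory.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(0,1)$, and a subscript indicates a weight function. For $s>1$ and $C>0$ let

$$
\mathcal H_{s,C}=\Big\{h\ge0:\ \int_0^1xh(x)\,dx=1,\ \ \|h-2\|_{H^s(0,1)}\le C\Big\}.
$$

The centre $h=2$ corresponds to uniform waiting times. The letter $c$ denotes positive constants that may change from line to line. They may depend on $s$, $C$ and, except in Section 5, on the measures.

Let $\mu$ and $\nu$ have Lebesgue densities that are positive and finite almost everywhere, and put

$$
p(x)=x^2\frac{d\mu}{dx},\qquad w(y)=\frac{d\nu}{dy},\qquad W(y)=\int_0^yw .
$$

Then $\int f^2d\mu=\|h\|_p^2$. We call $(\mu,\nu)$ *admissible* if $\int_0^1p<\infty$ and (1.1) defines a compact operator $K:L_p^2\to L_w^2$. The first condition says that $\mathcal H_{s,C}$ lies in the domain of $K$, and the second that an SVD exists. The Bessel setting of [1] is $p(x)=x$, $w=1$, and the sine setting is $p=w=1$.

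For an admissible pair, (1.1) must converge for all $h\in L^2_p$, so $\int_y^1p^{-1}<\infty$ for $y>0$. Also $K1\in L_w^2$, so $W(y)<\infty$ for $y<1$. By Fubini's theorem,

$$
K^*v(x)=\frac1{p(x)}\int_0^xvw .
$$

Both $K$ and $K^*$ are injective. Hence there are orthonormal bases $(h_j)$ of $L_p^2$ and $(g_j)$ of $L_w^2$, and numbers $0<\lambda_1\le\lambda_2\le\cdots$, such that

$$
Kh_j=\lambda_j^{-1/2}g_j,\qquad q_j(x):=p(x)h_j(x)=\lambda_j^{1/2}\int_0^xg_jw. \tag{2.1}
$$

Our $\lambda_j$ are the reciprocals of those in [1]. Dividing the spectral cutoff estimator of [1] by $x$ gives

$$
\hat h_N(x)=\frac1n\sum_{i=1}^nk_N(x,Y_i),\qquad k_N(x,y)=\sum_{j\le N}h_j(x)q_j'(y).
$$

Its mean is $Q_Nh=\sum_{j\le N}(h,h_j)_ph_j$, and

$$
\operatorname{MISE}(\hat h_N,h)=\mathbf E\|\hat h_N-h\|^2=\|Q_Nh-h\|^2+\frac1n\int_0^1\operatorname{Var}k_N(x,Y_1)\,dx .
$$

Put

$$
V_N=\int_0^1\!\!\int_0^1k_N(x,y)^2(1-y)\,dx\,dy .
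$$

On $\mathcal H_{s,C}$ we have $g(y)\le c(1-y)$, so

$$
\operatorname{MISE}(\hat h_N,h)\le\|Q_Nh-h\|^2+cV_N/n. \tag{2.2}
$$

If in addition $h\ge1$, then $g(y)\ge1-y$, and for $b\le1$

$$
\operatorname{MISE}(\hat h_N,h)\le b\quad\Longrightarrow\quad\|Q_Nh-h\|^2\le b,\quad V_N\le nb+c. \tag{2.3}
$$

We judge a pair of measures by

$$
R_n(\mu,\nu)=\sup_{h\in\mathcal H_{s,C}}\ \inf_{N\ge1}\ \operatorname{MISE}(\hat h_N,h).
$$

This is a lower bound for the maximum risk of any cutoff, random or not, that is independent of the sample.

We shall use a standard family of alternatives. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=\int x\psi=0$, and let

$$
h_\theta(x)=2+am^{-s}\sum_{l=1}^m\theta_l\,\psi(4mx-m-l+1),\qquad\theta\in\{0,1\}^m .
$$

For a small constant $a>0$ and all $m$, these functions lie in $\mathcal H_{s,C}$ and are at least $1$. By the Varshamov–Gilbert lemma [18, Lemma 2.9], for $m\ge8$ there is a set $\Theta_m$ of at least $2^{m/8}$ vectors with pairwise Hamming distances at least $m/8$. If $u=h_\theta-h_{\theta'}$ for distinct $\theta,\theta'\in\Theta_m$, then $u$ and $Ku$ vanish outside $[1/4,1/2]$, and

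$$
\int|u|\ge c^{-1}m^{-s},\qquad\sup|Ku|\le cm^{-s-1}. \tag{2.4}
$$

*Remark 2.1.* By (2.4), the Kullback–Leibler divergences between the densities $Kh_\theta$ are $O(m^{-2s-2})$. Take $m$ to be a large multiple of $n^{1/(2s+3)}$. Then [18, Theorem 2.5] gives the classical fact that every estimator has maximum risk at least $cn^{-2s/(2s+3)}$.

**3. Two SVDs of the operator.**

**3.1. Estimation based on sine functions.** The most obvious choice is $p=1$, which makes the singular functions orthogonal for the loss. We allow any admissible $w$. We also allow any nonrandom window, meaning that the $j$th term of the series is multiplied by a number $\omega_j$.

Fix $h\in\mathcal H_{s,C}$ with $h(0)>0$, and put $b_j=(h,h_j)$ and $v_j=\operatorname{Var}h_j'(Y_1)$. The MISE is

$$
\sum_j\big[(1-\omega_j)^2b_j^2+\omega_j^2v_j/n\big].
$$

Its minimum over windows lies between $\rho_n/2$ and $\rho_n$, where $\rho_n=\sum_j\min(b_j^2,v_j/n)$. For the sine basis, $b_j\sim\sqrt2h(0)/(\pi j)$ and $v_j\sim\pi^2j^2$, so $\rho_n\asymp n^{-1/4}$.

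Suppose that some other $w$ gave $\rho_n=o(n^{-1/3})$. Let $J_k=\{j:v_j\le8^kb_j^2\}$ and $u_k=\sum_{j\in J_k}b_jh_j$. Taking $n=8^k$ shows that

$$
\|u_k-h\|^2=o(2^{-k}),\qquad\sum_{j\in J_k}\|h_j'\|_g^2=\sum_{j\in J_k}(v_j+b_j^2)=o(4^k).
$$

Apply the Cauchy–Schwarz inequality on $J_0$ and on each $J_{i+1}\setminus J_i$, and sum. This gives $\sum_{j\in J_k}|b_j|\,\|h_j'\|_g=o(2^{k/2})$. Now $h_j(0)=0$ by (2.1), and $g$ is bounded below near $0$. Hence $u_k=o(1)$ uniformly on $(0,2^{-k})$. It follows that $\|u_k-h\|^2\ge2^{-k}(h(0)^2+o(1))$, a contradiction.

**Proposition 3.1.** *Let $(\mu,\nu)$ be admissible with $p=1$, and let $h\in\mathcal H_{s,C}$ satisfy $h(0)>0$. No sequence of nonrandom windows has MISE $o(n^{-1/3})$ at $h$.*

**3.2. Estimation based on Jacobi polynomials.** Keep the measure $d\mu=dx/x$ of the Bessel setting, but take $d\nu=dy/(1-y)$. The resulting SVD is of a classical type, see [11]. The squared Hilbert–Schmidt norm of $K$ is $\int_0^1W/p=\pi^2/6$, so the pair is admissible. Moreover, $K^*Kx^{j-1}$ is a polynomial with leading term $j^{-2}x^{j-1}$. By self-adjointness, $\lambda_j=j^2$, and $h_j$ is the orthonormal polynomial of degree $j-1$ for the weight $x$.

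Let $P_i$ be the orthonormal Legendre polynomials on $(0,1)$. They satisfy

$$
P_i(0)^2=2i+1,\qquad\|P_i'\|^2=2i(i+1)(2i+1),\qquad\int_0^1y(1-y)P_i'(y)^2dy=i(i+1).
$$

With $r_i=P_i(0)/P_N(0)$, so that $|r_i|\le1$ for $i<N$, we have

$$
\sum_{j\le N}h_j(x)q_j(y)=\sum_{i<N}P_i(x)\,[P_i(y)-r_iP_N(y)]. \tag{3.1}
$$

Indeed, both sides are polynomials in $y$ of degree at most $N$ that vanish at $0$ and reproduce polynomials of degree less than $N$. Their difference is therefore a multiple of $P_N(y)$ that vanishes at $0$.

Differentiating (3.1) in $y$ gives the first two of the following bounds. The third comes from the orthogonality of the singular functions:

$$
\iint k_N^2\le cN^4,\qquad\iint k_N^2\,y(1-y)\le cN^3,\qquad\iint k_N^2\,x(1-y)=\sum_{j\le N}\lambda_j\le N^3. \tag{3.2}
$$

Formula (3.1) also gives $\|Q_Nu\|^2\le2\|u\|^2+2N(u,P_N)^2$. By Bessel's inequality,

$$
\frac1M\sum_{N=M}^{2M-1}\|Q_Nu\|^2\le6\|u\|^2. \tag{3.3}
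$$

A function $h\in H^s$ lies within $L^2$-distance $cM^{-s}\|h\|_{H^s}$ of a polynomial of degree less than $M$, see [6]. Each $Q_N$ with $N\ge M$ fixes that polynomial, so we may apply (3.3) to the remainder. By (2.2) and (3.2), the MISE averaged over $M\le N<2M$ is at most $c(M^{-2s}+M^4/n)$.

**Proposition 3.2.** *Let $s>1$, $d\mu=dx/x$ and $d\nu=dy/(1-y)$. Draw $N$ uniformly from $\{M,\dots,2M-1\}$, independently of the sample, where $M=\lceil n^{1/(2s+4)}\rceil$. Then the maximum risk of $\hat h_N$ over $\mathcal H_{s,C}$ is $O(n^{-s/(s+2)})$, and so is $R_n(\mu,\nu)$.*

*Remark 3.1.* By convexity, the average of the $M$ estimators obeys the same bound. This average is a nonrandom trapezoidal window.

**4. Asymptotic lower bound for arbitrary measures.** Fix any admissible pair. The difficulty is that the SVD is orthogonal in norms that need bear no relation to the loss or to the noise. For the variance we therefore work with eigenvalues, which do not depend on the norm. For the bias we use a maximum principle.

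**4.1. Consequences of a small variance.** Suppose that $V_N<\infty$. The $h_j$ are linearly independent, and so are the $q_j'$. It follows that $h_j\in L^2$ and $\int q_j'^2(1-y)\,dy<\infty$ for $j\le N$. In particular, $g_1,\dots,g_N$ are bounded.

The function $h_1$ maximizes $\|Kh\|_w/\|h\|_p$. Comparison with $|h_1|$ shows that it has constant sign, so we may assume $g_1\ge c$ near $0$. By (2.1), $w\le cq_1'$ and $W/p\le ch_1$ there. The Cauchy–Schwarz inequality gives, for small $y$,

$$
W(y)\le c\sqrt y,\qquad\int_0^yW/p\le c\sqrt y. \tag{4.1}
$$

Next we show that

$$
\lambda_j\le cj^2\qquad\text{for all }j. \tag{4.2}
$$

Choose $\gamma$ so that $E=\{p\le\gamma,\ w\ge1/\gamma\}$ has positive Lebesgue measure. Cut $(0,1)$ into $3j$ consecutive intervals that meet $E$ in sets $E_1,\dots,E_{3j}$ of equal measure $\delta=|E|/(3j)$. Put $u_l=\mathbf 1_{E_{3l}}-\mathbf 1_{E_{3l-2}}$ for $l\le j$. The $u_l$ have disjoint supports, as do the $Ku_l$. Furthermore, $\|u_l\|_p^2\le2\gamma\delta$ and $\|Ku_l\|_w^2\ge\delta^3/\gamma$. The min–max principle gives (4.2).

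We now use the inequalities of Weyl and Horn [17, Chapter 1]. For compact operators $B$ and $J$, the product of the moduli of the first $i$ eigenvalues of $BJ$ is at most $\prod_{l\le i}s_l(B)s_l(J)$, where $s_l$ denotes the $l$th singular value. Suppose that $s_l(J)\le a/l$ for all $l$, and that $BJ$ has $i$ eigenvalues of modulus at least $\kappa$. Since $s_l(B)\le\|B\|_{\rm HS}/\sqrt l$ and $i!\ge(i/e)^i$, we get

$$
i^3\le e^3a^2\kappa^{-2}\|B\|_{\rm HS}^2. \tag{4.3}
$$

First take $J=K$, acting from $L^2$ to $L^2_{1/(1-y)}$, and $Bv=\int k_N(\cdot,y)v(y)\,dy$, acting back into $L^2$. Section 3.2 gives $s_l(J)\le1/l$, because the weight $x$ is at most $1$. Also $\|B\|_{\rm HS}^2=V_N$, and $BJh_j=h_j$ for $j\le N$. Hence $N^3\le e^3V_N$.

The second application is local. For $0<y\le1/2$, let $\mathcal G_y$ consist of the $v\in L_w^2$ that vanish outside $(0,y)$ and satisfy $\int vw=0$. For such $v$, the function $K^*v$ also vanishes outside $(0,y)$. Let $\sigma_1(y)\ge\sigma_2(y)\ge\cdots$ be the singular values of $K^*$ restricted to $\mathcal G_y$. Projecting $\mathbf 1_{(0,x)}$ onto $\mathcal G_y$ and computing the Hilbert–Schmidt norm gives

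$$
\tau(y):=\sum_i\sigma_i(y)^2=\int_0^y\frac{W(x)}{p(x)}\Big(1-\frac{W(x)}{W(y)}\Big)dx. \tag{4.4}
$$

Suppose that $\sigma_i(y)^2\ge2/\lambda_N$. Then there is an $i$-dimensional space of functions $u=K^*v$, with $v\in\mathcal G_y$, on which

$$
\sum_j\lambda_j(u,h_j)_p^2=\|v\|_w^2\le\tfrac12\lambda_N\|u\|_p^2 .
$$

On this space $\sum_{j\le N}(u,h_j)_p^2\ge\frac12\|u\|_p^2$. By the min–max principle, the matrix $G=(\int_0^yh_jh_lp)_{j,l\le N}$ has $i$ eigenvalues that are at least $1/2$.

On the unweighted space $L^2(0,y)$, let $Ju(t)=\int_t^yu$ and let $B$ have kernel $k_N$. Since $q_j(0)=0$,

$$
BJu=\sum_{j\le N}h_j\int_0^yq_ju .
$$

The nonzero eigenvalues of $BJ$ are thus those of $G$. Here $s_l(J)=y/(\pi(l-\frac12))\le y/l$ and $\|B\|_{\rm HS}^2\le2V_N$, so (4.3) yields $i^3\le8e^3y^2V_N$. Together with (4.2), this proves the following.

**Lemma 4.1.** *If $V_N<\infty$, then (4.1) holds, and*

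$$
N^3\le e^3V_N,\qquad\lambda_N\le cV_N^{2/3},\qquad\sum_{j\le N}\lambda_j\le cV_N .
$$

*Moreover, $\sigma_i(y)^2<2/\lambda_N$ whenever $y\le1/2$ and $i^3>8e^3y^2V_N$.*

**4.2. An inequality for exponential sums.** We need a weighted form of Newman's inequality [15], and we adapt his contour integral. In this subsection only, let $\lambda_1,\dots,\lambda_N$ be arbitrary positive numbers with sum $\Sigma\le1/2$. Put

$$
\Phi(z)=\frac{z^3(z-3-2\Sigma)}{(z-1)^3}\prod_{j\le N}\frac{z+\lambda_j}{z-\lambda_j},\qquad\varphi(u)=\frac1{2\pi i}\oint_{|z-1|=1}\Phi(z)e^{-zu}dz .
$$

On the contour, $\operatorname{Re}z=|z|^2/2$, so $|z\pm\lambda|^2=(1\pm\lambda)|z|^2+\lambda^2$. The squared modulus of the product is therefore at most $\prod_j(1+\lambda_j)/(1-\lambda_j)\le4$. Hence $|\Phi(z)|\le8|z|^3$ on the contour, and $|\varphi(u)|\le c(1+u)^{-2}$ for $u\ge0$, with an absolute constant.

For $\lambda\in\{0,\lambda_1,\dots,\lambda_N\}$, the function $\Phi(z)/(z+\lambda)$ has no finite pole on or outside the contour. Since $\Phi(z)=z+O(1/z)$ at infinity,

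$$
\int_0^\infty\varphi(u)e^{-\lambda u}du=\frac1{2\pi i}\oint\frac{\Phi(z)}{z+\lambda}\,dz=-\lambda .
$$

Every linear combination $D$ of the functions $1-e^{-\lambda_jt}$ therefore satisfies

$$
D'(t)=\int_0^\infty\varphi(u)D(t+u)\,du .
$$

If $|D(t)|\le(1+t/2)^{1/2}$ for $t\ge0$, it follows that $|D'|\le c$ on $[0,1]$. As $D(0)=0$, we get $|D(t)|\le ct$ for all $t\ge0$. Rescaling gives the general case.

**Lemma 4.2.** *Let $D$ be a linear combination of $1-e^{-\lambda_jt}$, $j\le N$, where $\lambda_j>0$ and $\sum_j\lambda_j\le S$. If $|D(t)|\le a(1+St)^{1/2}$ for all $t\ge0$, then $|D(t)|\le caSt$ for all $t\ge0$, with an absolute constant $c$.*

**4.3. The bias at the origin.** We now show that good approximation of the constant function forces a pointwise inequality between the two measures. Assume that

$$
s>2,\qquad\text{or}\qquad s>\tfrac43\ \text{ and }\ W(y)\ge y^d\ \text{ for some }d\text{ and all small }y. \tag{4.5}
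$$

Assume also that for every large $k$ there is a cutoff $N_k$ with

$$
\|Q_{N_k}1-1\|^2\le b_k:=2^{-ks},\qquad V_{N_k}\le4^k. \tag{4.6}
$$

Define the semigroup $T_t$ on $L_w^2$ by $T_tg_j=e^{-\lambda_jt}g_j$. Its quadratic form is $\int v'^2p$, with the range of $K$ as domain. Truncating $v$ to the interval $[0,1]$ preserves this domain and does not increase the form. By the Beurling–Deny criterion [10, Theorem 1.4.1], $0\le v\le1$ therefore implies $0\le T_tv\le1$. Since $T_t$ is symmetric, the kernel

$$
\Gamma_t(\eta,x)=\big((I-T_t)\mathbf 1_{(0,\eta)},\mathbf 1_{(0,x)}\big)_w,\qquad0<\eta,x<1,
$$

satisfies $0\le\Gamma_t(\eta,x)\le W(\min(\eta,x))$. The formula for $K^*$ shows that, for $u\in L_p^2$,

$$
\int_0^1\Gamma_t(\eta,x)u(x)\,dx=\big(\mathbf 1_{(0,\eta)},(I-T_t)Ku\big)_w. \tag{4.7}
$$

Fix $\eta$; no constant below depends on it. Put $\Delta_t(x)=\Gamma_t(\eta,x)/W(\eta)\in[0,1]$, and

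$$
F(t)=\int_0^1\Delta_t,\qquad F_k(t)=\int_0^1\Delta_t\,Q_{N_k}1 .
$$

By (4.7), $F_k$ is an exponential sum:

$$
F_k(t)=\sum_{j\le N_k}a_j(1-e^{-\lambda_jt}),\qquad a_j=\frac{(1,h_j)_p}{\lambda_j^{1/2}\,W(\eta)}\int_0^\eta g_jw .
$$

Let $L_k=\sup_{t>0}|F_k(t)|/t$. The $g_j$ involved are bounded, so for each fixed $k$ the number $L_k$ is bounded uniformly in $\eta$. We shall bound it uniformly in $k$ as well.

As $\Delta_t^2\le\Delta_t$, (4.6) gives $|F_k-F|\le(b_kF)^{1/2}\le(b_k+F)/2$. Therefore

$$
F(t)\le2L_kt+b_k, \tag{4.8}
$$

and the difference $D_k=F_{k+1}-F_k$ satisfies

$$
|D_k(t)|\le2\,[b_k(2L_kt+b_k)]^{1/2}. \tag{4.9}
$$

We claim that there are numbers $S_k$, with $b_kS_k$ tending to zero geometrically, such that for large $k$ and all $t>0$

$$
|D_k(t)|/t\le ck^2\,[\,2L_kb_kS_k+(b_kS_k)^2\,]^{1/2}. \tag{4.10}
$$

Suppose first that $s>2$. By Lemma 4.1, the exponents in $D_k$ have sum at most $S_k=c4^k$. Then (4.10) follows from (4.9) and Lemma 4.2, with $a=2[b_k(2L_k/S_k+b_k)]^{1/2}$.

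Now consider the second case of (4.5). By Lemma 4.1, each exponent in $D_k$ is at most $S_k=c4^{2k/3}$. By (4.1), a small constant multiple $y_k$ of $S_k^{-2}$ satisfies $S_k\int_0^{y_k}W/p\le1/2$. For the indices $j$ that occur, (2.1) gives

$$
|g_j'(x)|\le S_k\frac{W(x)}{p(x)}\sup_{(0,y_k)}|g_j|,\qquad0<x<y_k .
$$

So on $(0,y_k)$ the function $|g_j|$ stays above half its supremum. Since $\|g_j\|_w=1$, that supremum is at most $2W(y_k)^{-1/2}$. The $w$-average of $g_j$ over $(0,\eta)$ obeys the same bound; for $\eta>y_k$ this follows from the Cauchy–Schwarz inequality. There are at most $c4^{k/3}$ indices and $W(y_k)\ge y_k^d$, so the absolute values of the coefficients of $D_k$ sum to at most $2^{ck}$.

On $[0,1/S_k]$, the function $D_k$ thus differs from its Taylor polynomial $P$ of degree $k$ by at most $2^{ck}S_kt/(k+1)!$. For large $k$ this is at most $b_kS_kt$. Markov's inequality [8, Chapter 4] states that $\max|P'|\le2k^2S_k\max|P|$ on this interval. With $P(0)=0$ and (4.9), this gives (4.10) for $t\le1/S_k$. For larger $t$, (4.10) follows directly from (4.9). The claim is proved.

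From (4.10) we obtain, for large $k$,

$$
1+L_{k+1}\le(1+L_k)\big(1+ck^2(b_kS_k)^{1/2}\big).
$$

The product of the factors converges, so $L_k$ is bounded uniformly in $k$ and $\eta$. Letting $k\to\infty$ in (4.8) gives a constant $L$ with

$$
\int_0^1\Gamma_t(\eta,x)\,dx\le LtW(\eta)\qquad\text{for all }t>0,\ 0<\eta<1 .
$$

Finally, let $E\subset(0,1)$ be measurable. By (4.7) and the nonnegativity of $\Gamma_t$,

$$
\sum_j\frac{1-e^{-\lambda_jt}}{\lambda_jt}(\mathbf 1_E,h_j)_p^2=\frac1t\int_E\!\int_E\Gamma_t\le L\int_EW .
$$

As $t\to0$, the left side tends to $\int_Ep$. Since $E$ is arbitrary, we have proved the following.

**Proposition 4.1.** *If an admissible pair satisfies (4.5) and (4.6), then there is a constant $L$ such that $p\le LW$ almost everywhere.*

*Remark 4.1.* The Bessel pair of [1] has $p=W$, and the Jacobi pair has $p\le W$. The sine pair violates the inequality.

**4.4. The bias in the interior.** Assume (4.5), and suppose for contradiction that $R_n(\mu,\nu)=o(n^{-s/(s+2)})$. Fix $0<\varepsilon\le1$, and apply (2.3) with $n=\lfloor\varepsilon A^{s+2}/2\rfloor$. For all large $A$, every $h\in\mathcal H_{s,C}$ with $h\ge1$ then has a cutoff $N$ for which

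$$
\|Q_Nh-h\|^2\le A^{-s},\qquad V_N\le\varepsilon A^2. \tag{4.11}
$$

The choice $h=2$, $A=2^k$ gives (4.6). Hence (4.1) holds, and $p\le LW$ by Proposition 4.1.

There are arbitrarily small $y$ with $W(y/4)\le\frac23W(y)$, since otherwise $W(4^{-k})\ge c(2/3)^k$, contrary to (4.1). For these $y$, restricting the integral in (4.4) to $(0,y/4)$ gives

$$
\tau(y)\ge\frac y{12L}. \tag{4.12}
$$

Next apply (4.11) to the functions $h_\theta$, $\theta\in\Theta_m$, with $m=\lfloor c_0\sqrt A\rfloor$. We choose $c_0$ so small that the lower bound in (2.4) is at least $4A^{-s/2}$. By Lemma 4.1, all the resulting cutoffs are at most $eA^{2/3}$, whereas $\Theta_m$ has at least $2^{m/8}$ elements. For large $A$, two of the functions therefore share a cutoff $N$.

Their difference $u$ satisfies $\|Q_Nu-u\|\le2A^{-s/2}$. By the Cauchy–Schwarz inequality, (2.1) and (2.4),

$$
4A^{-s}\le\Big(\int_{1/4}^{1/2}|Q_Nu|\Big)^2\le\|Q_Nu\|_p^2\int_{1/4}^{1/2}\frac1p\le c\lambda_N\|Ku\|_w^2\le c\lambda_NA^{-s-1}.
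$$

Thus for every large $A$ there is an $N$ with $\lambda_N\ge c_1A$ and $V_N\le\varepsilon A^2$, where $c_1>0$ does not depend on $\varepsilon$.

Given $i\ge1$ and $y>0$, define $A$ by $9e^3\varepsilon A^2y^2=i^3$. If $y$ is small, then $A$ is large for all $i$ at once, and Lemma 4.1 gives

$$
\sigma_i(y)^2\le\frac2{c_1A}\le c\sqrt\varepsilon\,y\,i^{-3/2}.
$$

Summing over $i$ yields $\tau(y)\le c\sqrt\varepsilon\,y$ for all small $y$, with $c$ independent of $\varepsilon$. For small $\varepsilon$ this contradicts (4.12). We have reached the main result.

**Proposition 4.2.** *Let $(\mu,\nu)$ be admissible and $C>0$. Suppose that $s>2$, or that $s>4/3$ and $\nu((0,y))\ge y^d$ for some $d$ and all small $y$. Then*

$$
\limsup_{n\to\infty}\ n^{s/(s+2)}\sup_{h\in\mathcal H_{s,C}}\ \inf_{N\ge1}\ \mathbf E\|\hat h_N-h\|^2>0 .
$$

*By Proposition 3.2, the exponent $s/(s+2)$ is sharp.*

For $s'>s$ and small $C'$ we have $\mathcal H_{s',C'}\subset\mathcal H_{s,C}$. So when $s\le2$, no exponent above $1/2$ is possible. When $s\le4/3$ and $\nu$ satisfies the polynomial condition, no exponent above $2/5$ is possible. Comparing these exponents with $2s/(2s+3)$ gives the following.

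**Corollary 4.1.** *If $s>3/2$, no admissible pair has $R_n(\mu,\nu)=O(n^{-2s/(2s+3)})$. For pairs with $\nu((0,y))\ge y^d$ near $0$, including both pairs of [1], this holds for every $s>1$.*

**5. Measures depending on the sample size.** Proposition 4.1 compares cutoffs at all scales within one SVD. We now show that the obstruction disappears when the SVD may change with $n$.

For $0<\ell\le1$, let $\xi(x)=(x^2+2\ell x)/(1+2\ell)$. This is an increasing bijection of $[0,1]$. Take $p=\xi/\xi'$ and $w=\xi'/(1-\xi)$, that is,

$$
d\mu=\frac{x+2\ell}{2x(x+\ell)}\,dx,\qquad d\nu=\frac{2(y+\ell)}{(1-y)(1+y+2\ell)}\,dy. \tag{5.1}
$$

The substitution $h=(H\circ\xi)\xi'$ gives $Kh=(KH)\circ\xi$, and it carries the Jacobi SVD unitarily into the present one. Keep the notation $k_N$, $Q_N$ for the Jacobi pair, and mark the new quantities with a superscript $\ell$. Then

$$
k_N^\ell(x,y)=\xi'(x)\,\xi'(y)\,k_N(\xi(x),\xi(y)).
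$$

We have $1-y\le1-\xi(y)$ and $\xi'^2\le4(\ell^2+\xi)$. A change of variables and (3.2) give

$$
V_N^\ell\le2\iint k_N(x,y)^2(2\ell^2+x+y)(1-y)\,dx\,dy\le c(\ell^2N^4+N^3). \tag{5.2}
$$

For the bias, note that (3.3) also holds with the weight $x$ on both sides, because $Q_N$ is an orthogonal projection for that weight. A linear map that is bounded on $L^2$ for two weights is bounded for their geometric mean, by the Stein–Weiss theorem [7, Theorem 5.4.1]. Hence (3.3) holds, with a uniform constant, for the weight $\ell+\sqrt x$. Since $\xi'\asymp\ell+\sqrt\xi$ uniformly in $\ell$, we conclude that

$$
\frac1M\sum_{N=M}^{2M-1}\|Q_N^\ell u\|^2\le c\|u\|^2. \tag{5.3}
$$

The range of $Q_M^\ell$ consists of the odd polynomials in $z=x+\ell$ of degree less than $2M$. Set $\ell=M^{-1/2}$. Extend $h$ boundedly to $H^s(\mathbb R)$, and choose a polynomial $P$ of degree less than $M$ within $cM^{-s}$ of $h(z-\ell)$ in $L^2(-2,2)$.

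Let $\chi$ be a smooth function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and fix an integer $r\ge2s$. Jackson's theorem [8, Chapter 7] provides a polynomial $\tilde\chi$ of degree at most $M$ with

$$
\max_{|z|\le2}|\tilde\chi(z)-\chi(z/\ell)|\le c(M\ell)^{-r}\le cM^{-s}.
$$

The odd polynomial $(P\tilde\chi)(z)-(P\tilde\chi)(-z)$ is then within $cM^{-s}$ of $h(z-\ell)$ in $L^2(\ell,1+\ell)$. By (2.2), (5.2) and (5.3), the MISE averaged over $M\le N<2M$ is at most $c(M^{-2s}+M^3/n)$.

**Proposition 5.1.** *Let $s>1$ and $M=\lceil n^{1/(2s+3)}\rceil$. Use the measures (5.1) with $\ell=M^{-1/2}$, and draw $N$ uniformly from $\{M,\dots,2M-1\}$, independently of the sample. Then the maximum risk of $\hat h_N$ over $\mathcal H_{s,C}$ is $O(n^{-2s/(2s+3)})$. By Remark 2.1, this is the minimax rate.*

*Remark 5.1.* Since $\int h\ge1$, normalizing $\hat h$ to integrate to one multiplies its error by at most a constant on the event $\|\hat h-h\|\le1/2$. The rates in Propositions 3.2 and 5.1 therefore hold in probability for the normalized waiting time density. Our lower bounds concern $h$ itself.

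**6. Final remarks.** For $s>2$, the best exponent that a fixed SVD can give the spectral cutoff is $s/(s+2)$, against $2s/(2s+3)$ for unrestricted estimators. The lower bound holds along a sequence of sample sizes, and we do not claim it for all $n$.

Two questions are left open. The first is the exact exponent for $s\le4/3$, and also for $4/3<s\le2$ when $\nu$ fails the polynomial condition. The second is whether Proposition 4.2 extends to cutoffs selected from the sample, such as the cross-validation rule of [1], and to general windows. Proposition 3.1 covers all nonrandom windows, but only when $p=1$.
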